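\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\note}[1]{\marginpar{#1}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\re}{Re}
\reversemarginpar

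\title{Universality over finitely generated rings, and a Bertini theorem
for the corners of a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two local-global principles for the $n\times(n+u)$ corners of an
infinite i.i.d.\ matrix. First, let the entries take finitely many values in
a finitely generated commutative ring $R$, of any dimension. Suppose that the
differences of these values span an additive group that contains $1$ and
generates $R$. Then the probability that the cokernel is a given finite module
tends to an Euler product of Cohen--Lenstra type. In particular, for
$u\ge\dim R$, the probability of surjectivity tends to
$\prod_{k>u}\zeta_R(k)^{-1}$. Second, let the entries be linear forms over a
fixed finite field, not concentrated on a coset of a proper additive subgroup.
Then the probability that the maximal minors cut out a smooth subscheme of the
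expected dimension, in a given smooth quasi-projective variety, also tends to
an explicit Euler product. In both cases the product is, almost surely, the
density of the corners that have the property.
\end{abstract}

\section{Introduction}

Throughout, rings are commutative and $u\ge0$ is a fixed integer. Let $R$ be a
finite local ring whose residue field has $q$ elements, and let
$\U_{n,m}$\note{$\U_{n,m}$} be a uniformly random $n\times m$ matrix over $R$.
The limiting law of its cokernel goes back to Friedman and Washington
\cite{FW}, who found the Cohen--Lenstra distribution for square matrices over
$\Z_p$. The general formula is due to Sawin and Wood:

\begin{theorem*}\cite[Lemmas 6.6 and 6.7]{SW}
For every finite $R$-module $A$,
\begin{equation}\label{eq:local}
\lim_{n\to\infty}\PP\Big(\coker(\U_{n,n+u})\cong A\Big)
=\frac{1}{|A|^u|\Aut(A)|}\prod_{i>u+\df(A)}\left(1-q^{-i}\right).
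\end{equation}
\end{theorem*}

Here $\df(A)$\note{$\df$} is the number of generators minus the number of
relations in a minimal presentation of $A$.\footnote{A direct count gives
(\ref{eq:local}) for all $u\ge0$. There are $(1+o(1))|A|^n/|\Aut(A)|$
submodules of $R^n$ with quotient $A$. Each contains all the columns with
probability $|A|^{-n-u}$. It needs exactly $n-\df(A)$ generators, so by
Nakayama's lemma the columns then span it with probability tending to the
product in (\ref{eq:local}).}

\paragraph{Ergodic averages at one closed point.}
Lvov \cite{Lv1} showed that (\ref{eq:local}) is universal: it holds for
i.i.d.\ entries whose support contains $0$ and $1$ and generates $R$. In
\cite{Lv2} he showed that it can be observed in a single infinite matrix.
Almost surely, the corners with cokernel $A$ have density (\ref{eq:local}).

\paragraph{All closed points at once.}
A finite local ring is an infinitesimal neighbourhood of a closed point on a
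scheme of finite type over $\Z$. One can therefore ask whether these local
laws multiply to give a global one. For $\operatorname{Spec}\Z$, this is a
theorem of Nguyen and Wood \cite{NW}. We treat schemes of every dimension. We
write $q_x$\note{$q_x$} for the size of the residue field at a closed point, or
maximal ideal, $x$.

\subsection{Random matrices over finitely generated rings}

Let $R\neq0$ be a finitely generated ring of Krull dimension $d$. Let
$\M$\note{$\M$, $\M_{n,m}$} be an infinite matrix over $R$ with i.i.d.\
entries, and let $\M_{n,m}$ be its top left $n\times m$ corner. We assume:
\begin{itemize}
\item[(H1)] The entries have finite support $S$. The additive group generated
by $S-S$ contains $1$, and generates $R$ as a ring.\footnote{Some
normalization like the one involving $1$ is needed. Entries in
$\{0,\omega\}\subset\F_4$, with $\omega\notin\F_2$, have the rank statistics
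of $\F_2$.}
\end{itemize}
For a finite $R$-module $A$, put\note{$\mu_u$}
\[
\mu_u(A)=\frac{1}{|A|^u|\Aut(A)|}\prod_{\m}\ \prod_{i>u+\df(A_\m)}
\left(1-q_\m^{-i}\right),
\]
where $\m$ runs over the maximal ideals and $\df(A_\m)$ is computed over
$R_\m$.

\paragraph{The first main result: universality for the whole cokernel.}

\begin{theorem}\label{thm:rings}
Assume (H1). For every finite $R$-module $A$, the probability that
$\coker(\M_{n,n+u})\cong A$ tends to $\mu_u(A)$, and
\[
\frac1T\,\#\big\{n\le T:\coker(\M_{n,n+u})\cong A\big\}
\xrightarrow{T\to\infty}\mu_u(A)\quad\text{a.s.}
\]
If $u\ge d$, then $\mu_u$ is a probability measure on finite $R$-modules. If
$u<d$, it is zero.
\end{theorem}

So for $u\ge d$ the probability of surjectivity tends to
$\prod_{k>u}\zeta_R(k)^{-1}$, where $\zeta_R(s)=\prod_\m(1-q_\m^{-s})^{-1}$.
For example, an $n\times(n+2)$ matrix with entries uniform in $\{0,1,t\}$ maps
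onto $\Z[t]^n$ with probability tending to
$\prod_{k\ge2}\zeta(k)^{-1}\approx0.4358$.

\begin{remark}
For $R=\Z$, the convergence of the probabilities is \cite[Theorem 1.1]{NW},
where the distribution may also depend on $n$. Finitely many primes had been
treated by Maples \cite{Map} and Wood \cite{Woo}. Yan \cite{Yan} treats
finitely many primes of a Dedekind domain. We know of no earlier universality
theorem for the whole cokernel when $d\ge2$.
\end{remark}

\subsection{Random matrices of linear forms}

When $u<d$, the cokernel is expected to be supported on a subscheme of
dimension $d-u-1$. The natural global question is then whether this subscheme
is smooth. We answer it over finite fields.

Let $X\subset\Proj^N$ be a smooth quasi-projective scheme over $\F_q$, of pure
dimension $d>u$. Let $V$\note{$V$} be the space of linear forms on $\Proj^N$.
Now let $\M$ have i.i.d.\ entries in $V$, and assume:
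\begin{itemize}
\item[(H2)] The entries are not concentrated on a coset of a proper additive
subgroup of $V$.
\end{itemize}
This holds for the uniform distribution. If $q$ is prime, it holds whenever the
coefficients of the form are independent and non-constant. Let
$X_n\subset X$\note{$X_n$} be the subscheme cut out by the $n\times n$ minors
of $\M_{n,n+u}$. We call $X_n$ \emph{good} if it is smooth of pure dimension
$d-u-1$, possibly empty. For a closed point $x\in X$, put\note{$a_x$, $b_x$}
\[
a_x=\prod_{i>u}(1-q_x^{-i}),\qquad
b_x=\frac{q_x^{-u}}{q_x-1}\prod_{i>u+1}(1-q_x^{-i})
\prod_{i=d-u}^{d}(1-q_x^{-i}).
\]

\paragraph{The second main result: a Bertini theorem for large matrices.}

\begin{theorem}\label{thm:bertini}
Assume (H2), and let $\sigma=\prod_x(a_x+b_x)$. The probability that $X_n$ is
good tends to $\sigma$, and
\[
\frac1T\,\#\big\{n\le T: X_n\text{ is good}\big\}
\xrightarrow{T\to\infty}\sigma\quad\text{a.s.}
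\]
We have $\sigma>0$ if and only if $d\le2u+3$. At finitely many closed points
$x$ one may also require $x\notin X_n$, or $x\in X_n$. The factor at $x$ is
then replaced by $a_x$, or by $b_x$, respectively.
\end{theorem}

For example, the plane curve $\det(x_0A_0+x_1A_1+x_2A_2)=0$ is smooth with
limiting probability
\[
\zeta_{\Proj^2}(4)^{-1}\prod_{k\ge3}\zeta_{\Proj^2}(k)^{-1}.
\]
This holds for uniform matrices $A_i$ over $\F_q$, and equally for random
$0/1$ matrices when $q$ is prime. For $X=\Proj^3$ and $u=1$, we get that a
positive proportion of linear $n\times(n+1)$ matrices define smooth space
curves. The mean number of $\F_q$-points on these smooth curves tends to
\[
\frac{(q^3+q^2+q+1)(q^2+q+1)}{q^4+q^2+q+1}=q+2+O(1/q).
\]

\begin{remark}
Poonen \cite{Poo} proved that a uniformly random form, of degree tending to
infinity, cuts $X$ smoothly with limiting probability $\zeta_X(d+1)^{-1}$.
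Bucur and Kedlaya \cite{BK} extended this to complete intersections. These
proofs handle points of large degree by adding random $p$-th powers to the
equations, which decouples the derivatives. Our entries are linear, so that
device is not available. As far as we know, Theorem \ref{thm:bertini} is new
even for the uniform distribution on $\Proj^2$.
\end{remark}

Both proofs reveal the matrix one column at a time. After all but about
$n^{1/100}$ columns have been revealed, a new column is well distributed at all
points simultaneously (\S\ref{sec:mix} and \S\ref{sec:jets}). This gives the
local laws. It also feeds two sieves that dispose of the large points
(\S\ref{sec:sieve1} and \S\ref{sec:sieve2}). All estimates hold conditionally
on the early columns, and the ergodic statements follow from this
(\S\ref{sec:end}).

\subsection{Acknowledgements}

Several ideas are borrowed. The division of points into three ranges is from
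\cite{Poo} and \cite{NW}, and \cite{NW} also follows a list of bad primes as
columns are added. Replacing columns by uniform ones is the method of
\cite{Map} and \cite{Lv1}. Section \ref{sec:mix} uses Hal\'asz's Fourier method
\cite{Hal} and Freiman's theorem on doubling less than $3/2$, and it counts
structured vectors in the spirit of \cite{FJLS}. The independence argument in
\S\ref{sec:sieve1} is modelled on \cite{RBG}. Lemma \ref{lem:poly} uses
decoupling as in \cite{CTV,FKS}, and Lemma \ref{lem:cut} uses the polynomial
method as in \cite{GK}.

\section{A new column is equidistributed in every quotient}\label{sec:mix}

We first fix notation for the whole paper. Constants may depend on $R$ or $X$,
on $u$, and on the distribution of the entries, and $n$ is always large. We
write $\xi,\xi_1,\xi_2,\dots$ for independent copies of an entry, and
$\alpha$\note{$\alpha$} for the least nonzero probability of a value of $\xi$.
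The columns of $\M$, truncated to length $n$, are $c_1,c_2,\dots$. A \emph{new
column} is an independent copy $c$ of $c_1$. Put\note{$r$, $\N$}
\[
r=\lfloor n^{1/100}\rfloor,\qquad \N=\N_n=\M_{n,n-r}.
\]
An event is \emph{negligible} if its probability is $O(\exp(-n^{a}))$ for some
constant $a>0$.

We use two standard facts. On a scheme of finite type over $\Z$ of dimension
$d$, the sum $\sum_xq_x^{-s}$ converges for $s>d$, and diverges at $s=d$ if
$d\ge1$ \cite{Ser}. In particular, $O(Q^{d+1})$ points have $q_x\le Q$. The
second fact is Odlyzko's lemma \cite[Lemma 3.1]{NW}: over a field, a vector
with i.i.d.\ coordinates whose atoms are at most $1-\alpha$ lies in a given
subspace of codimension $k$ with probability at most $(1-\alpha)^k$.

In this section and the next we assume (H1). Then $\xi$ is non-constant modulo
every maximal ideal, so Odlyzko's lemma applies. Put\note{$L$, $Q$}
\[
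L=n^{1/20},\qquad Q=e^{\sqrt r}.
\]

\begin{theorem}\label{thm:mix}
Outside a negligible event, $\N$ has the following property. For every quotient
module $G$ of $\coker(\N)$ and every $g\in G$, a new column $c$ satisfies
\[
\Big|\,\PP(c\text{ maps to }g)-\frac1{|G|}\,\Big|\le e^{-L},
\]
where $1/|G|=0$ if $G$ is infinite.
\end{theorem}

Let $G$ be a finitely generated $R$-module and $w\in G^n$. Write
$w\cdot c=\sum_i\xi_iw_i$ for $c=(\xi_i)$, and let $\Sigma=(S-S)\cup\{1\}$. For
a character $\chi$ of $G$ and $g\in G$,
\[
|\EE\chi(\xi g)|^2\le1-\alpha^2\sum_{s\in S-S}\big(1-\re\chi(sg)\big).
\]
Since $1$ is a sum of elements of $S-S$, the quantity
$1-\re\chi(g)=\frac12|1-\chi(g)|^2$ is at most a constant times the last sum.
So, for a constant $\kappa\in(0,1]$,
\[
|\EE\chi(w\cdot c)|\le e^{-E(\chi)},\qquad
E(\chi)=\kappa\sum_{i\le n}\sum_{s\in\Sigma}\big(1-\re\chi(sw_i)\big).
\]
Let $h$\note{$h$} be the law of $\sum_{i,s}P_{i,s}\,sw_i$, where the $P_{i,s}$
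are independent, each being the difference of two independent Poisson variables
of mean $\kappa/2L$. The Fourier transform of $h$ is $e^{-E/L}$. By Fourier
inversion on the compact dual of $G$, both $\PP(w\cdot c=g)$ and $h(g)$ are at
most $h(0)$, for all $g$. Put $\eta=1/(10L)$.

\begin{lemma}\label{lem:period}
Outside a negligible event, the following holds for all $G$ and all nonzero
$w\in G^n$. If $w\cdot c_j=0$ for all $j\le n-r$ and $h(0)\ge e^{-L}$, then $G$
has a finite submodule $H\neq0$ on which $h\ge(1-\eta)h(0)$.
\end{lemma}

\begin{proof}
Consider any $w\ne0$ with $h(0)\ge e^{-L}$.

\emph{Structure of $w$.} Let $\nu$ be the probability measure
$h(0)^{-1}e^{-E/L}d\chi$, and put
\[
\|g\|^2=1-\frac{h(g)}{h(0)}=\frac12\int|1-\chi(g)|^2\,d\nu .
\]
Then $\|\cdot\|$ is symmetric and subadditive. By Jensen's inequality,
$\int(E/L)\,d\nu\le\log\int e^{E/L}d\nu\le L$. Hence
$\sum_{i,s}\|sw_i\|^2\le L^2/\kappa$. Call $i$ \emph{exceptional} if
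$\|sw_i\|>L^{-3}$ for some $s\in\Sigma$. There are $O(L^8)$ exceptional indices.

Let $I$ be a maximal set of non-exceptional indices for which the subset sums
of $(w_k)_{k\in I}$ are distinct. The law of $P_{k,1}$ is a mixture in which a
fair coin on $\{0,1\}$ has weight $\kappa/2L$. Therefore
$h(0)\le(1-\kappa/4L)^{|I|}$, and $|I|=O(L^2)$. By maximality, every
non-exceptional $w_i$ lies in
\[
B=\Big\{\sum_{k\in I}\eps_kw_k:\ \eps_k\in\{-1,0,1\}\Big\}.
\]
Let $D=\sum_{s\in\Sigma}s(B+B)$. Each $g\in D$ has
$\|g\|=O(|I|L^{-3})=O(1/L)$. So $h\ge(1-\eta)h(0)$ on $D$.

\emph{A dichotomy.} Suppose that $B\ne\{0\}$ and $|D|<\frac32|B|$. Put
$H=B+B=B-B\subset D$. For $b,b'\in B$, the sets $B+b$ and $B+b'$ lie in $H$, so
they share more than $|B|/2$ elements. Thus $|B\cap(B+g)|>|B|/2$ for all
$g\in H$. It follows that $B+g$ meets $B+g'$ for all $g,g'\in H$, so $H$ is a
subgroup. For $s\in\Sigma\setminus\{1\}$, the subgroup $H+sH\subset D$ has fewer
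than $2|H|$ elements, so $sH\subset H$. As $\Sigma$ generates $R$, the group $H$
is the required submodule.

In the remaining cases, with $\theta=\max(3/4,1-\alpha)$,
\begin{equation}\label{eq:gain}
\PP(w\cdot c=0)\le\theta/|B|.
\end{equation}
If $|D|\ge\frac32|B|$, this follows from $(1-\eta)h(0)|D|\le1$. If $B=\{0\}$,
it holds because $\xi w_i$ is non-constant whenever $w_i\neq0$. It remains to
exclude the vectors $w$ that satisfy (\ref{eq:gain}).

\emph{Counting.} There may be infinitely many pairs $(G,w)$, but only the sets
$Z(w)=\{c\in S^n:w\cdot c=0\}$ matter. Let $I'$ be the union of $I$ and the
exceptional indices. Let $\Lambda$ be the set of integer vectors $(a_{i,s})$,
indexed by $I'\times(S\cup\{1\})$, with $|a_{i,s}|\le n$ and
$\sum a_{i,s}sw_i=0$. They have $\rho=O(L^8)$ coordinates.

A maximal subset of $\Lambda$ with distinct subset sums generates the same
group as $\Lambda$, and so determines $\Lambda$. Its size $k$ satisfies
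$2^k\le(2kn+1)^\rho$, so $k=O(\rho\log n)$. Hence the number of possible triples
$(I,I',\Lambda)$ is $\exp(O(L^{16}\log^2n))=e^{o(n)}$.

The triple determines which vectors $(\eps_k)$ represent the same element of
$B$, and hence determines $|B|$. Given the triple, there are at most $|B|^n$
choices for the classes of vectors $(\eps_k)$ that represent the $w_i$,
$i\notin I'$. These choices determine $Z(w)$, because they express each
$w\cdot c$ as $\sum a_{i,s}sw_i$ with known $|a_{i,s}|\le n$. So the probability
that $c_1,\dots,c_{n-r}\in Z(w)$ for some $w$ satisfying (\ref{eq:gain}) is at
most
\[
\sum_{(I,I',\Lambda)}|B|^n\Big(\frac{\theta}{|B|}\Big)^{n-r}
\le e^{o(n)}\,3^{O(L^2r)}\,\theta^{n-r},
\]
which is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $w_i\in G$ be the images of the standard basis vectors. If $h(0)<e^{-L}$,
then $\PP(w\cdot c=g)$ and $1/|G|$ both lie in $[0,e^{-L}]$, and we are done.

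Otherwise, if $G\ne0$, Lemma \ref{lem:period} gives a submodule $H$. Passing to
$G/H$ replaces $h$ by its pushforward, and multiplies $h(0)$ by at least
$(1-\eta)|H|\ge1.8$. After at most $2L$ such steps we reach the zero module.
Hence $G$ is finite, and
\[
\sum_\chi e^{-E(\chi)/L}=|G|\,h(0)\le(1-\eta)^{-2L}\le\tfrac54 .
\]
Therefore $\sum_{\chi\ne1}e^{-E(\chi)}\le4^{-L}$, and Fourier inversion gives
the claim.
\end{proof}

\begin{corollary}\label{cor:loc1}
Outside a negligible event, $\N$ has the following property. For every ideal
$\mathfrak a$ of index at most $Q$, the conditional law of
$\coker(\M_{n,n+u})\otimes R/\mathfrak a$, given $\N$, is within $e^{-L/2}$ in
total variation of the law of $\coker(\U_{r,r+u})$ over $R/\mathfrak a$.
\end{corollary}

\begin{proof}
By Odlyzko's lemma, $\N$ has rank $n-r$ modulo every $\m$ with $q_\m\le Q$,
except with probability $O(Q^{d+1}n(1-\alpha)^r)$. Then
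$\coker(\N)\otimes R/\mathfrak a\cong(R/\mathfrak a)^r$. By Theorem
\ref{thm:mix}, the images of the remaining $r+u$ columns in this module are
jointly within $(r+u)Q^re^{-L}$ of uniform.
\end{proof}

\section{Large maximal ideals do not contribute}\label{sec:sieve1}

\begin{theorem}\label{thm:large1}
If $u\ge d$, the event that $\M_{n,n+u}$ fails to be surjective modulo some $\m$
with $q_\m>Q$ is negligible.
\end{theorem}

The dimension enters only through the following count. Let $R_k$\note{$R_k$} be
the set of values, modulo the nilradical, of integer polynomials in the
elements of $S$ with degree at most $k$ and coefficients at most $2^k$ in
absolute value.

\begin{lemma}\label{lem:growth}
$\log|R_k|=O(k^d)$.
\end{lemma}

\begin{proof}
There are finitely many minimal primes, so we may assume that $R$ is a domain.
Its fraction field is a finite extension of $\F_p(y_1,\dots,y_d)$ or of
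$\mathbb Q(y_1,\dots,y_{d-1})$. Fix a basis of the extension. The elements of
$S$ act by matrices with a common denominator $f$, in $\F_p[y]$ or in $\Z[y]$.
An element of $R_k$ is determined by $f^k$ times its matrix. The entries of
this product are polynomials of degree $O(k)$. In the first case they have
$O(k^d)$ coefficients in $\F_p$. In the second they have $O(k^{d-1})$ integer
coefficients of size $e^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large1}]
Call $j$ \emph{idle} at $\m$ if $c_j$ lies in the span of $c_1,\dots,c_{j-1}$
modulo $\m$. Fix $j_0<\dots<j_d\le n+u$. Call $\m$ a \emph{witness} for the
matrix $(c_1,\dots,c_{j_d})$ if:
\begin{itemize}
\item its idle indices at $\m$ are exactly $j_0,\dots,j_d$;
\item for each $k$, a new column lies in the span of $c_1,\dots,c_{j_k-1}$
modulo $\m$ with probability at most $2/Q$.
\end{itemize}
Suppose that $\N$ is as in Theorem \ref{thm:mix}, and that surjectivity fails
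at $\m$, where $q_\m>Q$. There are at least $u+1\ge d+1$ idle indices, and $\m$
is a witness for the first $d+1$ of them. Indeed, the second condition follows
from Theorem \ref{thm:mix} if $j_k>n-r$, and from Odlyzko's lemma otherwise.
There are $O(n^{d+1})$ tuples $(j_k)$. So it suffices to show, for a fixed
tuple, that the probability $\pi$ of having a witness is $O(n^{2d}/Q)$.

Let $b=\lfloor Q/(4d+4)\rfloor$. Take a rooted tree in which every internal
vertex has $b$ children, with levels $0,\dots,d$ below the root. Attach
independent random columns to the vertices, as follows. The root carries the
columns numbered below $j_0$. A vertex at level $k$ carries those numbered
$j_k,\dots,j_{k+1}-1$, where $j_{d+1}=j_d+1$. The path to each leaf gives a
matrix distributed as $\M_{n,j_d}$.

For each leaf $\lambda$ that has a witness, choose one, $\m_\lambda$, as a
function of the matrix of $\lambda$. A \emph{sibling} of $\lambda$ is a vertex
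off its path whose parent is on its path. Call $\lambda$ \emph{clean} if it has
a witness and, for every sibling, the first column carried by that sibling is
not idle at $\m_\lambda$. These columns are independent of the matrix of
$\lambda$. So a leaf is clean with probability at least
$\pi(1-2(d+1)b/Q)\ge\pi/2$.

Let $\lambda$ be clean, and let $v$ be a sibling at level $k$. The first $j_k$
columns on the path to $v$ have rank $j_k-k$ modulo $\m_\lambda$. Choose a minor
of that order which is not in $\m_\lambda$. This minor lies in $\m_{\lambda'}$
for every clean leaf $\lambda'$ whose path contains $v$, because there the rank
is $j_k-k-1$. Let $f_\lambda$ be the product of the chosen minors over all
siblings. Then
\[
f_\lambda\notin\m_\lambda,\qquad f_\lambda\in\m_{\lambda'}\quad
\text{for every clean }\lambda'\ne\lambda .
\]
Hence the subset sums of the $f_\lambda$ are distinct modulo the nilradical.
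They are polynomials in the elements of $S$, of degree at most $(d+1)bn$, with
coefficients at most $b^{d+1}(n!)^{(d+1)b}$. By Lemma \ref{lem:growth}, there
are always $O((bn^2)^d)$ clean leaves. The expected number of clean leaves is at
least $\pi b^{d+1}/2$, so $\pi=O(n^{2d}/b)$.
\end{proof}

\section{A new column of linear forms is equidistributed on jets}
\label{sec:jets}

In this section and the next we assume (H2). We may suppose that $q=p$ is
prime. Indeed, an $\F_p$-basis of $V$ embeds $\Proj^N_{\F_q}$, as an
$\F_p$-scheme, in a projective space over $\F_p$. This changes neither the
schemes $X_n$, nor their smoothness, nor the numbers $q_x$. Let
$K=\overline{\F}_p$.\note{$K$}

The \emph{degree} of a locally closed subset of $K^t$ is the sum of the degrees
of the components of its closure. By B\'ezout's theorem, imposing an equation
of degree at most $D$ multiplies the degree by at most $D$. We begin with a
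version of Odlyzko's lemma with parameters.

\begin{lemma}\label{lem:param}
For $y\in K^t$, let $H(y)\subset K^h$ be the kernel of a matrix, and let
$\beta_y$ be a bilinear form on $K^h\times(K\otimes V)^m$. Suppose that the
coefficients of the matrix and of the form are polynomials in $y$ of degree at
most $D$, where $D\ge1$. Let $c=(\xi_1,\dots,\xi_m)$. Call $y$ \emph{bad} if
$\beta_y$ has rank at least $k$ on $H(y)\times(K\otimes V)^m$, and
$\beta_y(\cdot,c)$ vanishes on $H(y)$. Then
\[
\PP(\text{some $y$ is bad})\le2(2hD)^t\,\theta,\qquad
\theta=(1-\alpha/2)^{k/(N+1)}.
\]
\end{lemma}

\begin{proof}
Write $\beta_y(\cdot,c)=\sum_{i\le m}A_i(y)\xi_i$, where $A_i$ is an
$h\times(N+1)$ matrix. Let $A_{m+1}(y)$ be the transpose of the given matrix.
If $y$ is bad, then $\sum A_i\xi_i$ lies in the column space of $A_{m+1}$, and
the columns of $A_1,\dots,A_m$ have rank at least $k$ modulo that space.

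Give an irreducible closed set $Y$ the weight $\Phi(Y)=(2hD)^{\dim Y}\deg Y$. A
polynomial of degree at most $hD$ that is nonzero on $Y$ cuts it in components
of total weight at most $\Phi(Y)/2$. We show, by induction on $\dim Y$, that $Y$
contains a bad point with probability at most $2\Phi(Y)\theta$.

Over the function field of $Y$, extract a basis greedily from the columns of
$A_{m+1},A_m,\dots,A_1$, in this order. Let $\delta$ be a maximal minor of this
basis that is nonzero on $Y$. By induction, the locus $\delta=0$ contributes at
most $\Phi(Y)\theta$.

At points of $Y$ with $\delta\ne0$, the same columns are still a greedy basis.
So we may assume that at least $k/(N+1)$ indices $i\le m$ supply a basis column.
For each such $i$, replace one such column in the minor $\delta$ by
$\sum_{j\le i}A_j\xi_j$. This gives a polynomial $f_i(y)$ of degree at most $hD$
that vanishes at all bad points of $Y$ with $\delta\neq0$. It depends only on
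$\xi_1,\dots,\xi_i$. It is affine in $\xi_i$, and one coordinate of $\xi_i$ has
coefficient $\delta$.

Reveal the $\xi_i$ in order, and keep a list of irreducible sets, starting with
$Y$. At each of the above indices, intersect every member with $f_i=0$, split
the result into components, and discard those on which $\delta$ vanishes
identically. By (H2), applied at one point where $\delta\neq0$, the polynomial
$f_i$ is nonzero on a given member with conditional probability at least
$\alpha$. So the expected total weight is multiplied by at most $1-\alpha/2$
each time. The final list is therefore nonempty with probability at most
$\Phi(Y)\theta$.
\end{proof}

\begin{definition}
A \emph{representation} is a finite-dimensional $K$-vector space $G$, with an
$\F_p$-linear map $V\to\operatorname{End}_K(G)$ whose image has the identity in
its $K$-span. For $w\in G^n$ and $c=(\xi_i)\in V^n$, put
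$w\cdot c=\sum\xi_iw_i$. The pair $(G,w)$ is a \emph{quotient} of a matrix if
$w\cdot c=0$ for all of its columns $c$, and no proper $V$-invariant subspace
contains all the $w_i$.
\end{definition}

Partition $\{1,\dots,n\}$ into $\lfloor n^{1/4}\rfloor$ \emph{blocks}, each of
size at least $\lfloor n^{3/4}\rfloor$.

\begin{theorem}\label{thm:span}
Outside a negligible event, $\N$ has rank $n-r$ at every point of $\Proj^N(K)$,
and has the following property. For every quotient $(G,w)$ of $\N$ with
$\dim G\le n^{1/20}$, and every block $I$, the vectors $(w_i)_{i\in I}$ span $G$.
\end{theorem}

\begin{proof}
For the rank, fix $j\le n-r$ and a standard affine chart. Apply Lemma
\ref{lem:param} to $c_j$, taking for $H(y)$ the left kernel of
$(c_1,\dots,c_{j-1})$ at the point $y$, and $\beta_y(w,c)=\sum w_i\xi_i(y)$.
Here $t=N$, $h=n$, $D=1$ and $k=r$, so the failure is negligible.

Now fix a block $I$, and put $k=\lceil n^{1/8}\rceil$. A \emph{frame} $\tau$ is
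a representation $G=K^g$, with $g\le n^{1/20}$, together with two subspaces
$W_1$ and $W_2$. A \emph{subframe} is obtained by shrinking $W_1$ and $W_2$. Let
$W'$ be the span of $V(W_1+W_2)$, which contains $W_1+W_2$. Let $H_m(\tau)$ be
the space of $w\in G^n$ such that
\[
w_i\in W_1\ \ (i\in I),\qquad w_i\in W_2\ \ (i\notin I),\qquad
w\cdot c_j=0\ \ (j\le m).
\]
We claim that, outside a negligible event, for all $\tau$ and all $m\le n$:
\begin{itemize}
\item[(A)] either $w\mapsto w\cdot c_{m+1}$ maps $H_m(\tau)$ onto $W'$, or
$\dim H_m(\tau)/H_m(\tau')<k$ for some proper subframe $\tau'$;
\item[(B)] if $H_m(\tau)\neq0$, then $H_{m+k}(\tau)\ne H_m(\tau)$.
\end{itemize}

Fix $g$ and $m$, and condition on $c_1,\dots,c_m$. As parameters $y$ we take the
$N+1$ matrices of the representation, two $g\times g$ matrices with images $W_1$
and $W_2$, and a functional $\lambda$ on $G$. So $t=O(n^{1/10})$. The two
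matrices present $H_m(\tau)$ as the image of the kernel, in $K^{gn}$, of a
matrix that is quadratic in $y$.

Suppose that the map in (A) is not onto. Choose $\lambda$ that kills its image
but not $W'$. The form $\lambda(w\cdot c)$ on $H_m(\tau)$ has left kernel
$H_m(\tau')$, where $\tau'$ is the proper subframe with subspaces
$\{z\in W_a:\lambda(Vz)=0\}$, $a=1,2$. So if (A) fails, this form has rank at
least $k$ and vanishes at $c=c_{m+1}$.

Suppose that (B) fails. Choose $\lambda$ such that $\lambda(w\cdot c)$ is not the
zero form on $H_m(\tau)$. The direct sum of $k$ copies of this form has rank at
least $k$, and vanishes at $(c_{m+1},\dots,c_{m+k})$.

In both cases Lemma \ref{lem:param} applies, with $h\le n^2$ and $D=3$. As
$t\log n=o(k)$, the claim follows.

Next, let $\tau$ be a frame such that $W_1$ contains no nonzero invariant
subspace. We show that
\begin{equation}\label{eq:vanish}
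H_{n-r}(\tau)=0 .
\end{equation}
We may assume that $W_1+W_2\ne0$. Then $W'\ne W_1$, since otherwise $W_1$ would
be invariant and nonzero. With $m_*=n-\lfloor\sqrt n\rfloor$, we get
\[
\dim H_0(\tau)\le n\dim W'-|I|<m_*\dim W'.
\]
So the second alternative in (A) holds for some $m<m_*$. The space
$H_{m_*}(\tau)/H_{m_*}(\tau')$ embeds in $H_m(\tau)/H_m(\tau')$, and $\tau'$
inherits our assumption on $\tau$. By induction,
\[
\dim H_{m_*}(\tau)\le k(\dim W_1+\dim W_2)\le2kg .
\]
By (B), a further $2k^2g=O(n^{3/10})$ columns reduce this space to zero. This
proves (\ref{eq:vanish}).

Finally, let $(G,w)$ be a quotient of $\N$. Let $W$ be the span of
$(w_i)_{i\in I}$, and let $G_0$ be the largest invariant subspace of $W$. Apply
(\ref{eq:vanish}) to $G/G_0$, with $W_1=W/G_0$ and $W_2=G/G_0$. It shows that
all the $w_i$ lie in $G_0$. Hence $G_0=W=G$.
\end{proof}

On a finite subscheme $Z\subset X$ we can trivialize $\OO(1)$, and view $\M$ as
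a matrix over the finite ring $\OO_Z$.

\begin{corollary}\label{cor:loc2}
Let $\N$ be as in Theorem \ref{thm:span}, and suppose that
$r\dim_{\F_p}\OO_Z\le n^{1/20}$. The conditional law of $\coker(\M_{n,n+u})$
over $\OO_Z$, given $\N$, is within $\exp(-n^{1/5})$ in total variation of the
law of $\coker(\U_{r,r+u})$ over $\OO_Z$.
\end{corollary}

\begin{proof}
The cokernel $C$ of $\N$ over $\OO_Z$ is free of rank $r$. Let $w_i\in C$ be the
images of the basis vectors. Choose $\ell_0\in K\otimes V$ that vanishes nowhere
on $Z(K)$, and let $\ell\in V$ act on $K\otimes C$ as $\ell/\ell_0$. These
functions generate $K\otimes\OO_Z$, so $(K\otimes C,w)$ is a quotient of $\N$.

By Theorem \ref{thm:span}, the vectors $\ell_0w_i$, $i\in I$, span $K\otimes C$
for every block $I$. So $V^I\to C$ is onto. Given a nontrivial character $\chi$
of $C$, each block therefore contains an $i$ for which
$\ell\mapsto\chi(\ell w_i)$ is nontrivial. By (H2), the Fourier coefficient of a
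new column at $\chi$ is at most $\theta_0^{\lfloor n^{1/4}\rfloor}$ in absolute
value, for a constant $\theta_0<1$. Since $|C|\le p^{n^{1/20}}$, the remaining
$r+u$ columns are jointly within $\exp(-n^{1/5})$ of uniform in $C$.
\end{proof}

\section{There are no singular points of large degree}\label{sec:sieve2}

If $\M_{n,n+u}$ has corank at least $2$ at a point $x\in X$, its maximal minors
vanish to second order, so $X_n$ has a tangent space of dimension $d$ at $x$.
If the corank is $1$, row and column operations near $x$ reduce the matrix to
the direct sum of an identity matrix and a row $(f_1,\dots,f_{u+1})$. Locally,
$X_n$ is then defined by the $f_i$, and the cokernel is
$\OO_X/(f_1,\dots,f_{u+1})$.

Say that $X_n$ is \emph{good at $x$} if the corank is $0$, or if it is $1$ and
the differentials $df_i$ are independent at $x$. Then $X_n$ is good exactly when
it is good at every closed point.

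\begin{theorem}\label{thm:large2}
If $d\le2u+3$, the event that $X_n$ fails to be good at some closed point of
degree greater than $r^2$ is negligible.
\end{theorem}

In \S\ref{sec:sieve1}, each column had to supply one equation. Now a column must
supply several independent equations at once. The next two lemmas give a
criterion for this. In them, $0<\eps\le1$, all random variables take finitely
many values, and $C$ denotes constants that depend only on $g$.

Recall that the additive polynomials on $K^g$ are those of the form
$\sum_j\lambda_j(z^{(j)})$. Here the $\lambda_j$ are linear, and
$z^{(j)}$\note{$z^{(j)}$} is obtained by raising each coordinate of $z$ to the
power $p^j$.

\begin{definition}
A random vector $\gamma\in K^g$ is \emph{$\eps$-spread} if
$\PP(F(\gamma)=a)\le\eps\deg F$ for every nonzero additive polynomial $F$ and
every $a\in K$.
\end{definition}

\begin{lemma}\label{lem:poly}
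Let $\gamma_1,\dots,\gamma_g\in K^g$ be independent and $\eps$-spread. For every
nonzero polynomial $F$,
\[
\PP\big(F(\gamma_1+\dots+\gamma_g)=0\big)\le C(\deg F)^C\eps^{1/C}.
\]
\end{lemma}

\begin{proof}
We show, by induction on $s<g$, that
$\PP(\gamma_1+\dots+\gamma_{s+1}\in Z)\le CB^C\eps^{1/C}$ for every closed set
$Z$ of dimension at most $s$ and degree at most $B$. For $s=0$, take a coordinate
as the additive polynomial.

For $s>0$, we may assume that $Z$ is irreducible. Let $H=\{a:Z+a=Z\}$, and let
$\gamma'$ be an independent copy of $\gamma_{s+1}$. By the Cauchy--Schwarz
inequality, the square of our probability is at most
\[
\PP\big(\gamma_1+\dots+\gamma_s\in(Z-\gamma_{s+1})\cap(Z-\gamma')\big).
\]
Unless $\gamma_{s+1}-\gamma'\in H$, this intersection has dimension less than $s$
and degree at most $B^2$, and induction applies. So it suffices to show that
$\PP(\gamma_{s+1}-\gamma'\in H)\le B\eps$.

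The group $H$ lies in a translate of $Z$, and hence in a hypersurface of degree
at most $B$. Let $P$ be a nonzero polynomial of least degree that vanishes on
$H$. For $a\in H$, the polynomial $P(z+a)-P(z)$ has smaller degree and vanishes
on $H$, so it is zero. Consequently, for any $a\in K^g$, the polynomial
$P(z+a)-P(z)-P(a)$ vanishes on $H$. It also has smaller degree, so it is zero.
Thus $P$ is additive, and $\PP(P(\gamma_{s+1})=P(\gamma'))\le B\eps$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $Y$ be a locally closed set of degree at most $\Delta$, in an affine space
of any dimension. Let $\phi$ be a fixed polynomial map to $K^g$, and let
$\gamma_1,\dots,\gamma_{g^2}$ be independent random polynomial maps to $K^g$, all
of degree at most $D$, where $D\ge1$. Suppose that $\gamma_k(y)$ is
$\eps$-spread for every $k$ and every $y\in Y$. Then, except with probability
$C(\Delta D)^C\eps^{1/C}$, the zero locus of $\phi+\sum\gamma_k$ in $Y$ is empty
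or has dimension at most $\dim Y-g$.
\end{lemma}

\begin{proof}
If $\dim Y\ge g$, intersect $Y$ with a general affine subspace of codimension
$\dim Y-g+1$. There are finitely many possible zero loci, and this subspace
meets all those whose dimension is too large. So we may assume that $\dim Y<g$,
and we must bound the probability of having a zero at all.

Add up the $\gamma_k$ in $g$ groups of $g$, to get
$\Gamma_0,\dots,\Gamma_{g-1}$. Lemma \ref{lem:poly} applies to each
$\Gamma_k(y)$. We show, by induction on $t<g$, that if $\dim Y\le t$, then
$\phi+\Gamma_0+\dots+\Gamma_t$ has a zero on $Y$ with probability at most
$p_t(\Delta)=C(\Delta D)^C\eps^{1/C}$, for every $\phi$. For $t=0$, the
probability is at most $\Delta\eps$. For $t>0$, we may assume that $Y$ is
irreducible of dimension $t$, at the cost of a factor $\Delta$.

Let $h(k)$ be the dimension of the space of functions on $Y$ given by
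polynomials of degree at most $k$. Then
\[
\binom{k+t}{t}\le h(k)\le\Delta\binom{k+t}{t}.
\]
The lower bound holds because $t$ of the coordinates are algebraically
independent on $Y$. The upper bound is Chardin's \cite{Cha}. In particular,
$h(2k)\le2^t\Delta\,h(k)$.

Let $B\ge1$ be an integer, and put $T=\lceil B^g/(2^t\Delta)\rceil$. Let
$\psi=-(\phi+\Gamma_0+\dots+\Gamma_{t-1})$, and let $\psi_1,\dots,\psi_T$ be
independent copies of $\Gamma_t$. Consider the functions $F(y,z)$ on
$Y\times K^g$ that have degree at most $gBD$ in $y$, and degree less than $B$ in
each coordinate of $z$. They form a space of dimension $B^gh(gBD)$. Vanishing on
the graph of one $\psi_j$ imposes at most $h(2gBD)$ linear conditions. So for
each $i$ there is a nonzero $F_i$, depending only on $(\psi_j)_{j\ne i}$, that
vanishes on the graphs of all $\psi_j$ with $j\neq i$.

Call $i$ \emph{free} if there is $y_i\in Y$ with
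\[
\psi_i(y_i)=\psi(y_i),\qquad F_i(y_i,\psi_i(y_i))\ne0 .
\]
For free $i$, the function $F_i(y,\psi(y))$ is nonzero at $y_i$, and zero at
$y_j$ for every other free $j$. These functions are therefore linearly
independent, and at most $h(2gBD)\le C\Delta(BD)^t$ indices are free. Since
$t<g$, some fixed index $i$ is free with probability at most $C\Delta^2D^t/B$.

If this $i$ is not free, every zero of $\psi_i-\psi$ on $Y$ lies in
\[
Y'=\{y\in Y:F_i(y,\psi_i(y))=0\}.
\]
This set has degree at most $2gBD\Delta$, and it does not depend on $\psi$.
Given $F_i$, choose $y\in Y$ with $F_i(y,\cdot)\ne0$. By Lemma \ref{lem:poly}, we
have $y\notin Y'$, and hence $\dim Y'<t$, except with probability
$CB^C\eps^{1/C}$. Now condition on all the $\psi_j$, and apply the inductive
hypothesis to $Y'$ and $\phi+\psi_i$. The probability that $\psi_i-\psi$ has a
zero on $Y$ is at most
\[
C\Delta^2D^t/B+CB^C\eps^{1/C}+p_{t-1}(2gBD\Delta).
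\]
Taking $B$ to be a sufficiently small power of $1/\eps$, rounded up, completes
the induction.
\end{proof}

From now on we work in one standard chart, say $x_0=1$, so that linear forms
become polynomials in $t_1,\dots,t_N$. A finite-dimensional module over
$K[t_1,\dots,t_N]$ is a representation, and its invariant subspaces are its
submodules. The hypothesis of Lemma \ref{lem:cut} comes from applying Theorem
\ref{thm:span} to many Frobenius conjugates of such a module at once.

\begin{lemma}\label{lem:spread}
Let $\N$ be as in Theorem \ref{thm:span}. Let $(G,w)$ be a quotient of $\N$,
where $G=K^g$, $g\le d+1$, is a module supported at one point $x$, of degree
greater than $r^2$ over $\F_p$. Then for every block $I$, the vector
$\sum_{i\in I}\xi_iw_i$ is $e^{-ar^2}$-spread, for a constant $a>0$.
\end{lemma}

\begin{proof}
Put $J=r^2$, and let $F\neq0$ be additive. If $\deg F>p^{J/2}$, the required
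bound is trivial for small $a$. So suppose that $\deg F\le p^{J/2}$. Let
$E\subset K$ be the image of the additive map
\[
V^I\to K,\qquad(\ell_i)\mapsto F\Big(\sum_{i\in I}\ell_iw_i\Big).
\]
We claim that $\dim_{\F_p}E>J/2$. If not, compose $F$ with the additive
polynomial $\prod_{b\in E}(z-b)$. This gives a nonzero additive polynomial
$\sum_{j=0}^J\lambda_j(z^{(j)})$ that vanishes at $w_i=x_0w_i$ for all $i\in I$.

Let $G^{(j)}$ be the module obtained by raising the entries of the matrices of
$t_1,\dots,t_N$ to the power $p^j$. Since $\N$ is defined over $\F_p$, the pair
$(G^{(j)},w^{(j)})$ is a quotient of $\N$. It is supported at $x^{(j)}$, and these
points are distinct for $0\le j\le J$. By the Chinese remainder theorem, the
direct sum of these $J+1$ pairs is a quotient of $\N$. Its dimension is
$O(r^2)\le n^{1/20}$. The nonzero functional $(\lambda_0,\dots,\lambda_J)$ kills
its generators with $i\in I$. This contradicts Theorem \ref{thm:span}, and proves
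the claim.

Let $E_i\subset E$ be the image of the coordinates after $i$. For at least
$J/(2N+2)$ indices $i\in I$, the image of the $i$th coordinate is not contained
in $E_i$. For $F(\sum\xi_iw_i)$ to take a given value, each such $\xi_i$ must lie
in a proper affine subspace of $V$ determined by the earlier entries. By (H2),
this has probability at most $(1-\alpha)^{J/(2N+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large2}]
Condition on a matrix $\N$ as in Theorem \ref{thm:span}, and put $e=d-u$. We use
two families of modules, supported at points $x\in X(K)$ of our chart.
\begin{itemize}
\item[I.] $G=K^2$, and a polynomial $f$ acts as the scalar $f(x)$. Here $g=2$, and
the parameter $x$ ranges over a set of dimension at most $d$.
\item[II.] $G=K[\epsilon_1,\dots,\epsilon_e]/(\epsilon_1,\dots,\epsilon_e)^2$, and
$f$ acts as multiplication by $f(x+\sum\epsilon_kv_k)$, where
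$v_1,\dots,v_e\in T_xX\subset K^N$ are independent. Here $g=e+1$, and the
parameters $(x,v)$ range over a set of dimension at most $d+ed$.
\end{itemize}
If $X_n$ is not good at $x$, then $\M_{n,n+u}$ has a quotient at $x$ in one of
these families. Indeed, corank at least $2$ gives family I. If the corank is $1$
and the $df_i$ are dependent, then they kill $e$ independent tangent vectors,
which gives family II.

There are finitely many outcomes for the last $r+u$ columns. For each outcome,
choose a point of degree greater than $r^2$ in the chart at which $X_n$ is not
good, if there is one. Choose a constant $n\times r$ matrix $P$ over $K$ such
that $\delta=\det[\,\N\mid P\,]$ is nonzero at all the chosen points. Let $\Pi$
consist of the last $r$ rows of the adjugate of $[\,\N\mid P\,]$. When
$\delta(x)\ne0$, the quotients $(G,w)$ of $\N$ with a given module $G$ correspond
bijectively to the $z\in G^r$ that generate $G$, by $w=z\Pi$.

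Fix one of the two families. Let $Y_0$ be the set of its parameters, together
with such a $z$, where $\delta(x)\ne0$ and $x$ has degree greater than $r^2$.
This is an open subset of the product of a fixed locally closed set with
$K^{gr}$, so it has degree $O(1)$. For a column $c$, the map $w\cdot c$ from
$Y_0$ to $K^g$ is polynomial of degree at most $n+1$. Let $Y_j\subset Y_0$ be the
common zero locus of the maps given by $c_{n-r+1},\dots,c_{n-r+j}$. For
$j\le r+u$, it has degree $e^{O(r\log n)}$.

Apply Lemma \ref{lem:cut} to $Y_j$ and the next column. For the $\gamma_k$, take
the contributions of $g^2$ of the blocks, and condition on the other entries. By
Lemma \ref{lem:spread}, we may take $\eps=e^{-ar^2}$. As $r\log n=o(r^2)$, the
failure of any of the $r+u$ steps is negligible. If no step fails, then
$Y_{r+u}$ is empty, or
\begin{equation}\label{eq:dim}
\dim Y_{r+u}\le
\begin{cases}
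d-2u\le3&\text{in family I,}\\
d+ed-(e+1)u=e^2+e&\text{in family II.}
\end{cases}
\end{equation}

On the other hand, $Y_{r+u}$ has symmetries. In family I, the group
$\mathrm{GL}_2(K)$ acts freely on it, through $z$. In family II, we can apply a
$K$-algebra automorphism of $G$ to $x+\sum\epsilon_kv_k$ and to $z$, and then
multiply $z$ by a unit of $G$. This action is free, because the $v_k$ are
independent and $z$ generates $G$. The two groups have dimensions $4$ and
$e^2+e+1$, which exceed the bounds in (\ref{eq:dim}). So $Y_{r+u}$ is empty in
both families, and no point was chosen for this outcome. Summing over the $N+1$
charts proves the theorem.
\end{proof}

\section{The local laws multiply along the corner process}\label{sec:end}

The following lemma applies in both settings. For each closed point $x$, let
$E_{n,x}$ be an event determined by $\M_{n,n+u}$. Put $E_n=\bigcap_xE_{n,x}$.

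\begin{lemma}\label{lem:erg}
Let $\sigma_x\in[0,1]$ and $\sigma=\prod_x\sigma_x$. Suppose that, almost surely:
\begin{itemize}
\item[(a)] for every $B$,
$\ \PP\big(\bigcap_{q_x\le B}E_{n,x}\mid\N_n\big)\to\prod_{q_x\le B}\sigma_x$;
\item[(b)] either $\sigma=0$, or
\[
\lim_{B\to\infty}\limsup_{n\to\infty}\,
\PP\big(E_{n,x}\text{ fails for some $x$ with }q_x>B\mid\N_n\big)=0 .
\]
\end{itemize}
Then $\PP(E_n)\to\sigma$, and almost surely the set of $n$ for which $E_n$ holds
has density $\sigma$.
\end{lemma}

\begin{proof}
By (a) and (b), $\PP(E_n\mid\N_n)\to\sigma$ almost surely. This gives the first
claim. Put $Z_n=\mathbf 1_{E_n}-\PP(E_n\mid\N_n)$. If $k+u\le n-r$, then $Z_k$ is
a function of $\N_n$, so $\EE Z_kZ_n=0$. Hence
\[
\EE\Big(\frac1T\sum_{n\le T}Z_n\Big)^2=O(T^{-99/100}).
\]
This is summable over perfect squares $T$, so the averages tend to $0$ almost
surely along the squares. As $|Z_n|\le1$, they do so along all $T$.
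\end{proof}

\subsection{Corollaries}

Almost surely, a sequence of negligible events occurs only finitely often, and
its conditional probabilities given $\N_n$ tend to $0$. We may therefore ignore
such events when checking (a) and (b).

We also need a bound for a uniform $r\times(r+u)$ matrix over a field with $q_x$
elements. A union bound over $k$-dimensional spaces of row vectors gives
\begin{equation}\label{eq:corank}
\PP(\operatorname{corank}\ge k)\le4q_x^{k(r-k)}q_x^{-k(r+u)}=4q_x^{-k(k+u)} .
\end{equation}

\begin{corollary*}
Theorem \ref{thm:rings} holds.
\end{corollary*}

\begin{proof}
Let $C=\coker(\M_{n,n+u})$, and let $E_{n,\m}$ be the event that
$C_\m\cong A_\m$. Then $E_n$ is the event that $C\cong A$. Choose $k$ such that
$\m^{k-1}A_\m=0$ for all $\m$. By Nakayama's lemma, $E_{n,\m}$ is equivalent to
$C/\m^kC\cong A_\m$. Moreover, $\df(A_\m)$ is the same over $R/\m^k$ as over
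$R_\m$. So (a) follows from (\ref{eq:local}) and Corollary \ref{cor:loc1}, with
$\mathfrak a=\prod_{q_\m\le B}\m^k$. The product of the local factors is
$\mu_u(A)$.

If $u<d$, then $\sum q_\m^{-u-1}$ diverges, so $\mu_u(A)=0$. Suppose that
$u\ge d$, and that $A_\m=0$ whenever $q_\m>B$. By Corollary \ref{cor:loc1} and
(\ref{eq:corank}), the range $B<q_\m\le Q$ contributes at most
\[
4\sum_{q_\m>B}q_\m^{-u-1}+O(Q^{d+1}e^{-L/2})
\]
to the probability in (b). Theorem \ref{thm:large1} handles $q_\m>Q$. So (b)
holds, and Lemma \ref{lem:erg} applies.

It remains to show that $\mu_u$ has mass $1$ when $u\ge d$. Since
$\sum q_\m^{-u-1}$ converges, it suffices by the Borel--Cantelli lemma to show
this for each local factor. That factor is the limiting law of the cokernel of a
Haar matrix over the completion $\widehat R_\m$. The corank $k$ modulo $\m$ is
tight, by (\ref{eq:corank}). Given $k$, the cokernel is that of a Haar
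$k\times(k+u)$ matrix conditioned to vanish modulo $\m$. So we need only show
that a Haar $k\times(k+u)$ matrix almost surely has finite cokernel.

For $\rho<k$, let $Z(j,\rho)\subset\operatorname{Spec}\widehat R_\m$ be the closed
set on which the first $j$ columns have rank at most $\rho$. Consider a component
of positive dimension that does not lie in $Z(j,\rho-1)$. The columns that do not
raise its generic rank form a closed subgroup of infinite index. So, almost
surely, this component does not lie in $Z(j+1,\rho)$. By induction on $j$, we get
$\dim Z(j,\rho)\le\max(0,d-j+\rho)$. Taking $j=k+u$ and $\rho=k-1$ shows that the
cokernel is supported at the closed point, and hence is finite.
\end{proof}

\begin{corollary*}
Theorem \ref{thm:bertini} holds.
\end{corollary*}

\begin{proof}
Let $E_{n,x}$ be the event that $X_n$ is good at $x$. It says that the cokernel
over $\OO_{X,x}/\m_x^2$ is either zero, or cyclic of length $d-u$. For a uniform
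matrix over this ring, these two cases have limiting probabilities $a_x$ and
$b_x$. Indeed, (\ref{eq:local}) gives the probabilities of corank $0$ and $1$.
Given corank $1$, the $df_i$ are $u+1$ independent uniform vectors in a space of
dimension $d$. So (a) follows from Corollary \ref{cor:loc2}, with
$\sigma_x=a_x+b_x$. The same argument applies if, at finitely many points, we
allow only one of the two cases.

By (\ref{eq:local}) for corank $2$, the quantity $1-a_x-b_x$ is at least a
positive constant times $q_x^{-2u-4}$. So $\sigma=0$ if $d\ge2u+4$.

Suppose that $d\le2u+3$. By (\ref{eq:corank}), a uniform matrix fails to be good
at $x$ with probability
\[
O\big(q_x^{-2u-4}+q_x^{-u-1}q_x^{-(d-u)}\big)=O(q_x^{-d-1}),
\]
uniformly in its size. Hence $\sigma>0$. By Corollary \ref{cor:loc2}, the points
with $B<q_x\le p^{r^2}$ contribute at most
\[
O\Big(\sum_{q_x>B}q_x^{-d-1}\Big)+\exp\big(O(r^2)-n^{1/5}\big)
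\]
to the probability in (b). Theorem \ref{thm:large2} handles the remaining points.
So (b) holds, and Lemma \ref{lem:erg} applies.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:large2} uses Frobenius and derivatives in all
directions. It does not give the regularity of determinantal schemes over $\Z$.
\end{remark}

\end{document}
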